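# Learning Parities with Kernel Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daniely and Malach showed that depth-two networks learn $k$-sparse parities under certain target-dependent input distributions, while a linear classifier over a fixed embedding needs exponential dimension or exponential norm. This is often read as a separation from kernel methods. However, a kernel machine can afford both, and it builds its predictor from training inputs that here depend on the target. We study how far the lower bound extends to kernel machines.

In general it does not extend. On an exponentially large subfamily of the same distributions, an SVM with a fixed polynomial-time kernel learns from a constant number of examples. After a small perturbation of the whole family, the ordinary Gaussian SVM learns every $k$-sparse parity exactly from $O(k\log k)$ examples. In both cases the exponential bound on dimension and norm still holds. What does limit kernel machines is the probability of guessing the target from one example. For the original family we deduce that the best kernel machine needs $\Theta(\binom nk 2^{-k})$ examples under the square loss, and exponentially many under the hinge loss.

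## 1 Introduction

Much of the theory of feature learning rests on problems that neural networks can solve and linear methods cannot. A well-known example is due to Daniely and Malach [4]. The label is the parity of $k$ unknown bits. Half of the inputs are uniform, and in the other half the relevant bits are all equal. Gradient descent uses the second half to locate the bits. The first half forces any linear classifier over a fixed embedding to have exponential dimension or exponential norm. The authors conclude that networks are stronger than all linear models, kernel methods included.

For kernel methods, this conclusion needs another argument. The kernel trick makes dimension free, and an SVM with few support vectors generalizes whatever its norm. The usual remedy is to note that a kernel predictor lies in the span of $m$ functions $K(\mathbf x_t,\cdot)$, so that a bound on dimension becomes a bound on sample size. This works when the inputs $\mathbf x_t$ are independent of the target. In [4] they depend on it by design.

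Can a fixed kernel use that dependence? We show that it can, with an exponential gain, even when the kernel is Gaussian. We also measure the gain. One example is worth $\Lambda$ fixed features, where $\Lambda$ is the factor by which seeing one input improves the chance of guessing the target. In [4], $\Lambda$ is of order $2^k$. As a result, the conclusion about kernel methods is true for the full family and false for an exponentially large part of it, although the argument of [4] applies to both.

### 1.1 Related Work

Sample lower bounds for arbitrary kernels appear in [17, 1, 9, 7], and the underlying dimension argument goes back at least to Barron [3]. For $k$-sparse parities with uniform inputs, it shows that $\Omega(\binom nk)$ examples are needed under the square loss. Hsu [7] notes that the argument requires a span that does not depend on the target. For target-dependent inputs, the closest results are [4] and Malach, Kamath, Abbe and Srebro [12]. The latter also leak a parity through the marginal, and argue that a predetermined kernel cannot exploit this. The formal bounds in both papers concern norm or dimension, and we do not contradict them.

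Yang et al. [18] showed that a basis drawn from the data can give polynomially better rates than random Fourier features. Steering a learner with a few chosen points is the idea behind machine teaching [11, 10] and kernel inducing points [15]. Medvedev et al. [14] show that target-dependent training distributions make all small circuits learnable by a specially built network.

To our knowledge, our bounds are the first tight sample bounds for arbitrary kernels with target-dependent inputs. Our positive results give an exponential advantage over *every* fixed embedding, and three of them use an unmodified SVM. Borrowed proof techniques are credited where they appear.

## 2 Problem Setting

We keep the notation of [4]. Let $\mathcal X=\{\pm1/\sqrt n\}^n$, and let $3\le k\le n$ be odd. For $A\subseteq[n]$ of size $k$, let $f_A(\mathbf x)=\operatorname{sign}\prod_{i\in A}x_i$. The hinge loss and the square loss are
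$$L_{\mathcal D}(h)=\mathbb E_{\mathcal D}\max\{0,1-yh(\mathbf x)\},\qquad L^{\rm sq}_{\mathcal D}(h)=\mathbb E_{\mathcal D}(y-h(\mathbf x))^2 .$$
Both equal $1$ for $h=0$.

**The distributions.** Let $\mathcal D_A^{(1)}$ be uniform on $\mathcal X$, and let $\mathcal D_A^{(2)}$ be uniform on the points of $\mathcal X$ that are constant on $A$. Both are labeled by $f_A$. The family of [4] is
$$\mathcal F=\{\mathcal D_A:|A|=k\},\qquad \mathcal D_A=\tfrac12\mathcal D_A^{(1)}+\tfrac12\mathcal D_A^{(2)}.$$
More generally, a *leaky family* consists of distributions $\mathcal P_A=\frac12\mathcal D_A^{(1)}+\frac12\mathcal Q_A$, indexed by $M$ distinct $k$-sets $A$. Here $\mathcal Q_A$ is any finitely supported distribution on $\mathbb R^n\times\{\pm1\}$. Writing $\mathcal P_A(\mathbf x)$ for the input marginal, define the *leakage*
$$\Lambda=\sum_{\mathbf x}\max_A\mathcal P_A(\mathbf x).$$
Then $\Lambda/M$ is the best probability of guessing a uniformly random $A$ from one input, and $\log\Lambda$ is the maximal leakage of [8]. Every subfamily of $\mathcal F$ has $\Lambda\le2^{k-2}+\frac12$. For $\mathcal F$ itself equality holds when $n\ge2k$, since then every input is constant on some $k$-set.

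**Linear methods.** For an embedding $\Psi$ into $[-1,1]^N$, let $\mathcal H_\Psi^B$ consist of the functions $\langle\mathbf w,\Psi(\cdot)\rangle$ with $\|\mathbf w\|\le B$. The lower bound of [4] holds for every leaky family, in the following form (see also [13]):
$$\mathbb E_A\min_{h\in\mathcal H_\Psi^B}L_{\mathcal P_A}(h)\ \ge\ \frac12-\frac{B\sqrt N}{2\sqrt M}.\tag{1}$$
Indeed, the loss on $\mathcal D_A^{(1)}$ is at least $1-B\|\mathbb E f_A\Psi\|$, and Bessel's inequality gives $\sum_A\|\mathbb E f_A\Psi\|^2\le N$.

**Kernel machines.** A *kernel machine* fixes a positive semidefinite kernel $K$ that does not depend on $A$. It draws $m$ independent examples $(\mathbf x_t,y_t)$ and returns $h=\sum_t\beta_tK(\mathbf x_t,\cdot)$. The coefficients may depend on the sample in any way.

The *soft-margin SVM* minimizes the average hinge loss on the sample plus $\lambda\|h\|_K^2$. The *hard-margin SVM* minimizes $\|h\|_K$ subject to $y_th(\mathbf x_t)\ge1$ for all $t$. By the KKT conditions, a feasible $h$ is the hard-margin solution exactly when it can be written as
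$$h=\sum_t\beta_tK(\mathbf x_t,\cdot),\qquad y_t\beta_t\ge0,\qquad \beta_t\,(y_th(\mathbf x_t)-1)=0.\tag{2}$$
The *Gaussian kernel* is $e^{-\gamma\|\mathbf x-\mathbf x'\|^2}$, with any $\gamma\in(0,1]$. Its Gram matrix on distinct points is invertible.

## 3 Main Results

The first theorem is a version of (1) that holds for all kernel machines, with no restriction on dimension or norm.

**Theorem 1.** *For every leaky family and every kernel machine that uses $m$ examples,*
$$\mathbb E\,L^{\rm sq}_{\mathcal P_A}(h)\ge\frac12-\frac{2m\Lambda}{M},\qquad \mathbb E\,L_{\mathcal P_A}(h)\ge\frac12-8\sqrt{\frac{m\Lambda}{\sqrt M}}.$$
*The expectations are over a uniformly random $A$ and the sample.*

The first bound is tight for symmetric families without heavy atoms.

**Theorem 2.** *Consider a leaky family indexed by all $k$-sets, supported on $\mathcal X$, labeled by $f_A$, and invariant under permutations of the coordinates. Let $\epsilon,\delta\in(0,1)$, and assume that $\mathcal P_A(\mathbf x)\le\frac{\epsilon\Lambda}{8M\ln(4M)}$ for all $A,\mathbf x$. There is a kernel machine that, for every $A$ and every*
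$$m\ge\frac{2M}{\epsilon\Lambda}\ln\frac2\delta+4\ln\frac{2M}\delta,$$
*has hinge loss and square loss at most $2\epsilon$ with probability at least $1-\delta$.*

For $\mathcal F$ the assumption reads $8M\ln(4M)\le\epsilon2^n$. In the range $k\le n/16$ considered in [4], we have $16^k\le M\le2^{0.35n}$. So the assumption holds for large $n$, and $\ln M=O(M/2^k)$. The machine's outputs lie in $[-1,1]$, so its guarantee also bounds the expected loss.

**Corollary.** *Fix $\epsilon\in(0,\frac12)$, and let $k\le n/16$ with $n$ large. The least number of examples with which a kernel machine reaches expected square loss $\epsilon$ on all of $\mathcal F$ is*
$$\Theta_\epsilon\!\left(\binom nk2^{-k}\right).$$
*For the hinge loss, this number is at least $\Omega_\epsilon\big(\binom nk^{1/2}2^{-k}\big)\ge\Omega_\epsilon(2^k)$.*

Thus kernel machines fail on $\mathcal F$ because it has far more than $2^k$ members. Having exponentially many members is not enough.

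**Theorem 3.** *Let $n\ge2k$. There are a subfamily $\mathcal F'\subseteq\mathcal F$ of size $2^{\lfloor k/4\rfloor}$ and a kernel, computable in time $\mathrm{poly}(n)$ from a description of $O(k^2)$ bits, with the following property. For every $\mathcal D_A\in\mathcal F'$ and $0<\lambda\le\frac18$, the soft-margin SVM trained on $m$ examples satisfies*
$$L_{\mathcal D_A}(h)\le2\cdot0.9^k$$
*with probability at least $1-e^{-m/8}-2m\cdot0.9^k$.*

The network guarantee of [4] is stated for each $\mathcal D_A$, so it covers $\mathcal F'$. By (1), linear methods need $B\sqrt N\ge2^{\Omega(k)}$ on $\mathcal F'$. Both halves of the separation are therefore in place, yet an SVM learns $\mathcal F'$ in polynomial time from a constant number of examples.

The kernel in Theorem 3 is designed for the subfamily. If we perturb the distributions slightly, the Gaussian kernel handles all $k$-sets at once. Let $Z$ be the set of the $32k$ odd multiples of $1/32$ in $[-k,k]$. Let $S_A$ consist of the labeled points
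$$\mathbf a_\zeta=\frac{\zeta}{k\sqrt n}\mathbf 1_A,\qquad y_\zeta=\operatorname{sign}\cos\frac{\pi(k-\zeta)}2,\qquad\zeta\in Z.$$
The relevant coordinates of these points are equal, as in $\mathcal D_A^{(2)}$, but their common value varies and the other coordinates are zero. The labels follow the same rule as on the cube. Namely, for $z(\mathbf x)=\sqrt n\sum_{i\in A}x_i$ we have $z(\mathbf a_\zeta)=\zeta$, and $f_A=\cos\frac{\pi(k-z)}2$ on $\mathcal X$. We write $U(S)$ for the uniform distribution on $S$.

**Theorem 4.** *Let $\mathcal D$ be any distribution on $\mathcal X$ labeled by $f_A$, and let $\alpha,\delta\in(0,1)$. Train the hard-margin Gaussian SVM on*
$$m\ge\frac{32k}\alpha\ln\frac{32k}\delta$$
*examples from $(1-\alpha)\mathcal D+\alpha U(S_A)$. With probability at least $1-\delta$, its hinge loss is zero and $f_A(\mathbf x)h(\mathbf x)\ge1$ for every $\mathbf x\in\mathcal X$.*

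In particular, the theorem applies to the leaky family
$$\tfrac12\mathcal D_A^{(1)}+(\tfrac12-\alpha)\mathcal D_A^{(2)}+\alpha U(S_A),\qquad \alpha\le\tfrac12 .$$
This family is within total variation distance $\alpha$ of $\mathcal F$, and it satisfies (1) with $M=\binom nk$. By Lemma 1 below, any fixed embedding needs dimension $\Omega(\binom nk^{1/2})$ on it, whatever the norm. That includes random features for the same Gaussian kernel, which serve as a baseline in the experiment of [4].

Finally, replacing parities by other depth-two targets does not remove the phenomenon.

**Theorem 5.** *Let $g(\mathbf x)=\sum_{i=1}^q\sigma_i(\sqrt n\langle\mathbf w_i,\mathbf x\rangle)$, where the $\sigma_i$ are arbitrary real functions, $\mathbf w_i\in\mathbb Z^n$, and $\|\mathbf w_i\|_1\le W$ for an integer $W\ge1$. Assume that $g$ has no zero on $\mathcal X$, and identify $\mathcal X$ with $\mathcal X\times\{0\}\subset\mathbb R^{n+1}$. There is a labeled set $S_g$ of at most $2q(W+1)$ points in $\mathbb R^{n+1}$ such that Theorem 4 holds with $\operatorname{sign}g$, $S_g$ and $|S_g|$ in place of $f_A$, $S_A$ and $32k$.*

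So every family realized by such networks with polynomial $q$ and $W$ is within distance $\alpha$ of one that the Gaussian SVM learns from $\mathrm{poly}(n)/\alpha$ examples. A lower bound on the loss of a fixed hypothesis class survives this perturbation, up to a factor $1-\alpha$. Such a bound alone therefore cannot separate these networks from kernel machines.

## 4 Proof of Theorem 1

For a linear space $V$ of functions on $\mathcal X$, define its advantage on $A$ by
$$a_A(V)=1-\inf_{h\in V}L_{\mathcal D_A^{(1)}}(h),$$
and define $a^{\rm sq}_A(V)$ in the same way. Both are nonnegative and increase with $V$. We first bound them for a space that does not depend on the target.

**Lemma 1.** *If $\dim V\le d$, then $\mathbb E_Aa_A^{\rm sq}(V)\le d/M$ and $\mathbb E_Aa_A(V)\le3\sqrt{3d/\sqrt M}$.*

The first part is the standard dimension argument [3, 7]. The second uses a regularized form of Forster's scaling [5]. Both are proved in the appendix.

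The span of the sample does depend on the target. We will place it inside a larger span that does not. Rejection sampling is used in a similar way in smoothed online learning [6].

*Proof of Theorem 1.* Let $p^*(\mathbf x)=\max_A\mathcal P_A(\mathbf x)$. Form a random pool with $\mathrm{Poisson}(2mp^*(\mathbf x))$ copies of each point $\mathbf x$, independently. Let $V^*$ be the span of the functions $K(\mathbf x,\cdot)$, restricted to $\mathcal X$, for $\mathbf x$ in the pool. This space does not depend on $A$, and $\mathbb E\dim V^*\le2m\Lambda$.

Fix $A$, and keep each copy of $\mathbf x$ with probability $\mathcal P_A(\mathbf x)/p^*(\mathbf x)$. The kept counts are independent $\mathrm{Poisson}(2m\mathcal P_A(\mathbf x))$ variables. Hence their total $R$ is $\mathrm{Poisson}(2m)$. Given $R$, the kept points in random order are independent draws from the marginal of $\mathcal P_A$. By Chebyshev's inequality,
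$$\Pr[R<m]\le\frac{2m}{(m+1)^2}\le\frac12.$$
When $R\ge m$, the first $m$ kept points are distributed as the training inputs, and their kernel functions lie in $V^*$. Writing $V_A$ for the span generated by a training sample from $\mathcal P_A$, we obtain
$$\mathbb E\,a_A(V_A)\le2\,\mathbb E\,a_A(V^*).$$
Since $h|_{\mathcal X}\in V_A$ and $\mathcal D_A^{(1)}$ has weight $\frac12$,
$$\mathbb E\,L_{\mathcal P_A}(h)\ge\tfrac12\big(1-\mathbb E\,a_A(V_A)\big)\ge\tfrac12-\mathbb E\,a_A(V^*).$$
The same holds for the square loss. Now average over $A$ and apply Lemma 1 to $V^*$. For the hinge loss, also use Jensen's inequality and $3\sqrt6<8$. ∎

## 5 Proof of Theorems 2 and 3

Both proofs attach to every input $\mathbf x$ a list $T(\mathbf x)$ of candidate targets, which may be empty. Define an embedding into $[-1,1]^M$ and a kernel by
$$\Psi_A(\mathbf x)=\begin{cases}f_A(\mathbf x)&\text{if }T(\mathbf x)=\emptyset\text{ or }A\in T(\mathbf x),\\0&\text{otherwise,}\end{cases}\qquad K(\mathbf x,\mathbf x')=\langle\Psi(\mathbf x),\Psi(\mathbf x')\rangle.\tag{3}$$
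If $T(\mathbf x')=\{A\}$, then $K(\mathbf x',\cdot)=\pm\Psi_A$. A single such example makes the predictor $\Psi_A$ available, and $\Psi_A$ equals $f_A$ except where a nonempty list omits $A$.

### 5.1 Guessing from One Example

*Proof of Theorem 2.* Let $\hat A(\mathbf x)$ be a uniformly random maximizer of $A\mapsto\mathcal P_A(\mathbf x)$. The probabilities $\Pr_{\mathbf x\sim\mathcal P_A}[\hat A(\mathbf x)=A]$ sum to $\Lambda$. By symmetry, each equals $p=\Lambda/M$.

Independently for each $\mathbf x$, set $T(\mathbf x)=\{\hat A(\mathbf x)\}$ with probability $\epsilon$, and $T(\mathbf x)=\emptyset$ otherwise. The masses $\mathcal P_A(T=\{A\})$ and $\mathcal P_A(T\ne\emptyset)$ have means $\epsilon p$ and $\epsilon$. Each is a sum of independent nonnegative terms bounded by $b=\epsilon p/(8\ln 4M)$. By Chernoff's bounds, the inequalities
$$\mathcal P_A(T=\{A\})\ge\epsilon p/2,\qquad\mathcal P_A(T\neq\emptyset)\le2\epsilon$$
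fail with probabilities at most $e^{-\epsilon p/(8b)}$ and $e^{-\epsilon/(3b)}$. Both probabilities are at most $1/(4M)$. We can therefore fix lists for which the inequalities hold for every $A$, and use the kernel (3).

The machine looks for a set $A'$ that is listed by some training input and whose parity agrees with all the labels. It returns $\Psi_{A'}$, or $0$ if there is no such set.

The true set is never listed with probability at most $e^{-m\epsilon p/2}\le\delta/2$. Any other parity errs with probability at least $1/4$ under $\mathcal P_A$. So some wrong parity fits the sample with probability at most $Me^{-m/4}\le\delta/2$. Outside these two events the output is $\Psi_A$, and both of its losses are at most $\mathcal P_A(T\ne\emptyset)\le2\epsilon$. ∎

### 5.2 An Efficient Kernel

Suppose that $A$ contains one coordinate from each of $k$ pairs. A labeled example from $\mathcal D_A^{(2)}$ reveals the choice in every pair whose two bits differ. The example thus acts as an erasure channel, and a linear code lets us recover $A$ from it.

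*Proof of Theorem 3.* For $c\in\mathbb F_2^k$, let $A_c=\{2i-c_i:i\in[k]\}$, and write $|c|$ for the Hamming weight. Let $r=\lfloor k/4\rfloor$. A uniformly random $r$-dimensional subspace of $\mathbb F_2^k$ contains a given nonzero vector with probability at most $2^{r-k}$. Hence some such subspace $C$ satisfies
$$\sum_{c\in C\setminus\{0\}}2^{-|c|}\le2^{r-k}(3/2)^k\le0.9^k.\tag{4}$$
Let $\mathcal F'=\{\mathcal D_{A_c}:c\in C\}$, and identify $A_c$ with $c$. We use the kernel (3) with
$$T(\mathbf x)=\{c\in C:\mathbf x\text{ is constant on }A_c\}.$$

**Computing the kernel.** Fix a sign $s$. The condition $\operatorname{sign}x_{2i-c_i}=s$ either fixes $c_i$, leaves it free, or cannot be met. So $T(\mathbf x)$ is a disjoint union of at most two affine subspaces, one for each $s$. Gaussian elimination finds them from a basis of $C$.

The support of $\Psi(\mathbf x)$ is $T(\mathbf x)$, or all of $C$ if the list is empty. Also, $f_{A_c}(\mathbf x)=f_{A_0}(\mathbf x)(-1)^{\langle c,d\rangle}$, where $d_i$ indicates that $x_{2i-1}\ne x_{2i}$. Thus $K(\mathbf x,\mathbf x')$ is, up to a known sign, the sum of a character over at most four affine subspaces. The sum over each subspace is zero unless the character is constant there. This can be checked on a basis, so $K$ is computable in polynomial time.

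**Decoding errors.** Fix the target $c$, and call $\mathbf x$ *bad* if $T(\mathbf x)\not\subseteq\{c\}$. Let $c'\neq c$ be at distance $j$ from $c$. Under $\mathcal D_{A_c}^{(2)}$, the probability that $c'\in T(\mathbf x)$ is $2^{-j}$ if $j<k$, and $2^{1-k}$ if $j=k$. Under $\mathcal D_{A_c}^{(1)}$ it is $2^{1-k}$. Each of these is at most $2\cdot2^{-j}$. By (4), an input is bad with probability at most $2\cdot0.9^k$.

**The SVM solution.** By Hoeffding's inequality and a union bound, two things hold with the stated probability: no training input is bad, and at least $m/4$ of them come from $\mathcal D_{A_c}^{(2)}$. Those from $\mathcal D_{A_c}^{(2)}$ satisfy $y_t\Psi(\mathbf x_t)=\mathbf e_c$. So the objective at $\mathbf w$ is at least
$$\tfrac14\max\{0,1-w_c\}+\lambda\|\mathbf w\|^2.$$
For $0<\lambda\le\frac18$, this expression has the unique minimizer $\mathbf e_c$, with value $\lambda$. All training examples satisfy $y_t\Psi_c(\mathbf x_t)=1$, so the objective at $\mathbf e_c$ is exactly $\lambda$. The SVM therefore returns $\Psi_c$. Its loss is at most $1$ on bad inputs and is zero elsewhere. ∎

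## 6 Proof of Theorems 4 and 5

The argument has two steps.

**Reduction to the added points.** If the solution for the added points alone has margin $1$ on the cube, then the other examples do not change it. They impose constraints that it already satisfies.

**Margin on the cube.** For $S_A$, the solution is a radial factor times a function of $z(\mathbf x)$. We show that this function is a polynomial with $k$ real roots times a slowly varying factor. It has magnitude at least $1$ close to each root, and so it must be large midway between roots. The points of the cube lie there.

### 6.1 Reduction to the Added Points

**Lemma 2.** *Let $h_S$ be the hard-margin solution for a labeled set $S$, and let $f:\mathcal X\to\{\pm1\}$ satisfy $fh_S\ge1$ on $\mathcal X$. Let $\mathcal D$ be a distribution on $\mathcal X$ labeled by $f$. Given $m\ge\frac{|S|}\alpha\ln\frac{|S|}\delta$ examples from $(1-\alpha)\mathcal D+\alpha U(S)$, the SVM returns $h_S$ with probability at least $1-\delta$. The hinge loss of $h_S$ is zero.*

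*Proof.* The sample misses a point of $S$ with probability at most $|S|e^{-\alpha m/|S|}\le\delta$. Otherwise its feasible set lies inside that of $S$ and contains $h_S$, so $h_S$ is its unique element of least norm. Every point in the support of the mixture has margin at least $1$. ∎

As a first example, take the polynomial kernel $(1+\langle\mathbf x,\mathbf x'\rangle)^k$. Let $S$ be the $2^k$ points of $\mathcal X$ that are positive outside $A$, labeled by $f_A$. Expanding the power gives
$$\sum_{\mathbf x'\in S}f_A(\mathbf x')K(\mathbf x',\mathbf x)=2^kk!\,n^{-k}f_A(\mathbf x)\qquad(\mathbf x\in\mathcal X).$$
By (2), $h_S=f_A$ on $\mathcal X$. So if the second half of the distribution freezes the *irrelevant* bits, a standard SVM needs only $O(k2^k)$ examples, all of them on the cube.

### 6.2 Margin on the Cube

Say that a finite signed measure on $[-1,1]$ has *at most $k$ sign changes* if $[-1,1]$ splits into at most $k+1$ intervals, on each of which the measure is nonnegative or nonpositive. The next lemma follows Laguerre's classical treatment of the rule of signs [16]. Its proof is in the appendix.

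**Lemma 3.** *Let $\mu$ have at most $k$ sign changes, and let $F(z)=\int e^{\omega z}d\mu(\omega)$ vanish at distinct reals $r_1,\dots,r_k$. Then*
$$F(z)=\pm\prod_{i=1}^k(z-r_i)\cdot\int e^{\omega z}d\nu(\omega)$$
*for a nonnegative measure $\nu$ on $[-1,1]$.*

*Proof of Theorem 4.* Let $h=\sum_\zeta\beta_\zeta K(\mathbf a_\zeta,\cdot)$ be the hard-margin solution for $S_A$, written as in (2). It exists because the Gram matrix is invertible. Since $\langle\mathbf a_\zeta,\mathbf x\rangle=\zeta z(\mathbf x)/(kn)$,
$$h(\mathbf x)=e^{-\gamma\|\mathbf x\|^2}F(z(\mathbf x)),\qquad F(z)=\sum_{\zeta\in Z}\beta_\zeta e^{-\gamma\|\mathbf a_\zeta\|^2}e^{\omega_\zeta z},\qquad\omega_\zeta=\frac{2\gamma\zeta}{kn}\in[-1,1].$$
The labels change sign exactly at the $k$ integers $-k+1,-k+3,\dots,k-1$. As $y_\zeta\beta_\zeta\ge0$, the coefficients of $F$ have at most $k$ sign changes.

Feasibility gives $y_\zeta F(\zeta)\ge1$ for all $\zeta\in Z$. So $F$ has a zero $r_i$ at distance less than $1/32$ from each of these $k$ integers. By Lemma 3, $F=\pm PG$, where
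$$P(z)=\prod_i(z-r_i),\qquad G>0,\qquad G(z)\ge e^{-|z-z'|}G(z')\ \text{ for all }z,z'.$$

Fix a value $z_0\in\{-k,-k+2,\dots,k\}$ that $z$ takes on the cube. We claim that some $\zeta\in Z$ with $|\zeta-z_0|=31/32$ satisfies
$$|P(z_0)|\ge7.5\,|P(\zeta)|.\tag{5}$$

Suppose first that $|z_0|<k$. Let $r^-<z_0<r^+$ be the two neighboring roots, and write $P=(z-r^-)(z-r^+)Q$. The interval $[z_0-\frac{31}{32},z_0+\frac{31}{32}]$ contains no root, so $\ln|Q|$ is concave on it. Hence one of its endpoints $\zeta$ satisfies $|Q(\zeta)|\le|Q(z_0)|$. Moreover,
$$|z_0-r^-||z_0-r^+|\ge(31/32)^2,\qquad|\zeta-r^-||\zeta-r^+|\le2\cdot\tfrac1{16}.$$
Since $8(31/32)^2>7.5$, this proves (5).

If $z_0=\pm k$, take $\zeta=\pm(k-\frac{31}{32})$. Every root is farther from $z_0$ than from $\zeta$. For the nearest root, the ratio of the two distances is at least $16\cdot\frac{31}{32}$. So (5) holds here too.

There is no root between $\zeta$ and $z_0$, and $y_\zeta$ equals the value of $f_A$ on inputs with $z(\mathbf x)=z_0$. Every such $\mathbf x\in\mathcal X$ has unit norm, so
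$$f_A(\mathbf x)h(\mathbf x)=e^{-\gamma}|F(z_0)|\ge e^{-1}\cdot7.5\,e^{-1}|F(\zeta)|\ge7.5\,e^{-2}>1.$$
Lemma 2 completes the proof. ∎

### 6.3 General Depth-Two Networks

A general sum of Gaussians need not satisfy the sign conditions in (2). One extra coordinate removes this obstacle, as we prove in the appendix.

**Lemma 4.** *Let $F=\sum_{j=1}^sc_jK(\mathbf a_j,\cdot)$, where $K$ is Gaussian and the $\mathbf a_j\in\mathbb R^n$ are distinct. There is a labeled set $S$ of $2s$ points in $\mathbb R^{n+1}$ such that $|h_S(\mathbf x,0)-F(\mathbf x)|\le1$ for all $\mathbf x\in\mathcal X$.*

*Proof of Theorem 5.* The form $\langle\mathbf w_i,\mathbf x\rangle$ takes at most $W+1$ values on $\mathcal X$. By interpolation, the $i$-th term of $g$ agrees on $\mathcal X$ with a polynomial of degree at most $W$ in $\exp(2\gamma\langle\mathbf w_i,\mathbf x\rangle/W^2)$. Since $\|\mathbf x\|=1$, the $j$-th power of this exponential is a constant multiple of $K(j\mathbf w_i/W^2,\mathbf x)$.

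So $g$ agrees on $\mathcal X$ with a combination of at most $q(W+1)$ Gaussians. Merge equal centers, and multiply by a positive constant to obtain $F$ with $|F|\ge2$ on $\mathcal X$. Lemma 4 gives a set $S_g$ with $\operatorname{sign}(g)\,h_{S_g}\ge1$ on $\mathcal X$, and Lemma 2 applies. ∎

## 7 Discussion and Future Work

When the inputs depend on the target, exponential dimension and exponential norm do not imply that a problem is hard for kernel machines. Theorems 1 and 2 identify a distributional property that does. To reach small square loss on parities, a kernel machine needs a single example to name the target with noticeable probability. The first gradient step in [4] instead averages weak evidence over many examples. This is the difference that separates the two learners on $\mathcal F$.

Several questions remain. Our bounds for $\mathcal F$ are tight under the square loss, but under the hinge loss they differ by a factor of $\binom nk^{1/2}$. They do not cover classification error. There, polynomials of degree $O(\sqrt k)$ already agree in sign with a parity on most inputs [2], and strong lower bounds on dimension would settle open problems in circuit complexity [9]. Finally, Theorems 4 and 5 use noiseless added points, and (1) forces the solution in Theorem 4 to have exponential norm. It would be interesting to find out how much noise a standard kernel can tolerate while keeping its advantage over fixed embeddings.

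## A Additional Proof Details

*Proof of Lemma 1.* Throughout, $\mathbf x$ and $A$ are uniform and independent. The parities are orthonormal, and $a_A^{\rm sq}(V)$ is the squared norm of the projection of $f_A$ onto $V$. By Bessel's inequality, these squared norms sum to at most $d$.

For the hinge loss, choose any $h_A\in V$ with $L_{\mathcal D_A^{(1)}}(h_A)\le1$, and let $L\le1$ be the average of these losses. It suffices to show that $L\ge1-3\sqrt{3d/\sqrt M}$. This is clear if all $h_A$ vanish. Otherwise, by decreasing $d$, we may assume that the matrix $(h_A(\mathbf x))$ has rank exactly $d$. Write
$$h_A(\mathbf x)=\sqrt M\,\langle\mathbf u_{\mathbf x},\mathbf v_A\rangle,$$
where both sets of vectors span $\mathbb R^d$. On positive definite matrices $Q$, consider
$$\Phi(Q)=\mathbb E_{\mathbf x}\ln(1+\mathbf u_{\mathbf x}^\top Q\mathbf u_{\mathbf x})+\mathbb E_A\ln(1+\mathbf v_A^\top Q^{-1}\mathbf v_A).$$
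Because both sets span, a bound on $\Phi(Q)$ bounds both $Q$ and $Q^{-1}$. So $\Phi$ has a minimizer $Q$. After replacing $\mathbf u_{\mathbf x}$ by $Q^{1/2}\mathbf u_{\mathbf x}$ and $\mathbf v_A$ by $Q^{-1/2}\mathbf v_A$, the identity is a minimizer.

Put $s_{\mathbf x}=(1+\|\mathbf u_{\mathbf x}\|^2)^{-1/2}$ and $t_A=(1+\|\mathbf v_A\|^2)^{-1/2}$. The vectors $\tilde{\mathbf u}=s_{\mathbf x}\mathbf u_{\mathbf x}$ and $\tilde{\mathbf v}=t_A\mathbf v_A$ have norm at most $1$. The derivative of $\Phi$ vanishes at the identity, which gives
$$\mathbb E\,\tilde{\mathbf u}\tilde{\mathbf u}^\top=\mathbb E\,\tilde{\mathbf v}\tilde{\mathbf v}^\top=:\Sigma,\qquad\tau:=\operatorname{tr}\Sigma=1-\mathbb E s_{\mathbf x}^2=1-\mathbb E t_A^2\le1.$$
Let $Y=s_{\mathbf x}t_Af_A(\mathbf x)h_A(\mathbf x)=\sqrt Mf_A(\mathbf x)\langle\tilde{\mathbf u},\tilde{\mathbf v}\rangle$. By orthonormality, $\mathbb E_{\mathbf x}\|\mathbb E_Af_A(\mathbf x)\tilde{\mathbf v}\|^2=\tau/M$. The Cauchy–Schwarz inequality then gives $\mathbb EY\le\tau$.

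Since $s_{\mathbf x}t_A\le1$, the negative part of $Y$ has mean at most $L$. Hence $\mathbb E|Y|\le\tau+2L\le3$. On the other hand, $|\langle\tilde{\mathbf u},\tilde{\mathbf v}\rangle|\le1$, so
$$\mathbb E|Y|\ge\sqrt M\,\mathbb E\langle\tilde{\mathbf u},\tilde{\mathbf v}\rangle^2=\sqrt M\operatorname{tr}(\Sigma^2)\ge\sqrt M\,\tau^2/d.$$
Therefore $\tau\le\sqrt{3d/\sqrt M}$. Finally,
$$L\ge\mathbb E\big[s_{\mathbf x}t_A(1-f_Ah_A)\big]=\mathbb Es_{\mathbf x}\,\mathbb Et_A-\mathbb EY\ge(1-\tau)^2-\tau\ge1-3\tau.\qquad∎$$

*Proof of Lemma 3.* We use induction on $k$. The case $k=0$ is immediate. For $k\ge1$, put $r=r_k$ and
$$H(\omega)=\int_{[-1,\omega]}e^{rs}\,d\mu(s),$$
so that $H(1)=F(r)=0$. By Fubini's theorem,
$$(z-r)\int_{-1}^1H(\omega)e^{\omega(z-r)}d\omega=\int e^{rs}\big(e^{z-r}-e^{s(z-r)}\big)d\mu(s)=-F(z).$$
Thus $F=(z-r)F_1$, where $F_1(z)=\int e^{\omega z}d\mu_1(\omega)$ and $d\mu_1=-H(\omega)e^{-r\omega}d\omega$. The function $F_1$ vanishes at $r_1,\dots,r_{k-1}$. It remains to show that $\mu_1$ has at most $k-1$ sign changes.

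If it has more, then $H$ takes nonzero values of alternating signs at some points $\omega_1<\dots<\omega_{k+1}<1$. The measure $e^{rs}d\mu(s)$ then gives nonzero masses of alternating signs to the $k+2$ intervals
$$[-1,\omega_1],\ (\omega_1,\omega_2],\ \dots,\ (\omega_{k+1},1].$$
Each of these intervals meets some piece of the partition of $\mu$ in a set whose mass has the same sign. These pieces are ordered from left to right, and consecutive ones are distinct. The partition thus has at least $k+2$ pieces, a contradiction. ∎

*Proof of Lemma 4.* Let $\Gamma=(K(\mathbf a_i,\mathbf a_j))_{i,j}$, which is invertible. Put $G_j=(\Gamma\mathbf 1)_j>0$, and define
$$\theta_j^\pm=\frac{\pm1-F(\mathbf a_j)}{G_j},\qquad\Delta_j=\theta_j^+-\theta_j^-=\frac2{G_j},\qquad\bar\theta_j=\frac{\theta_j^++\theta_j^-}2.$$
For a small $\eta>0$, let $S$ consist of the points $(\mathbf a_j,\eta\theta_j^\pm)$ with labels $\pm1$. Their kernel functions are $K(\mathbf a_j,\mathbf x)\kappa_j^\pm(t)$, where $\kappa_j^\pm(t)=e^{-\gamma(t-\eta\theta_j^\pm)^2}$. We seek an interpolant of the labels of the form
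$$h(\mathbf x,t)=\sum_jK(\mathbf a_j,\mathbf x)\left[(u_j+\bar\theta_jv_j)\,\kappa_j^-(t)+v_j\,\frac{\kappa_j^+(t)-\kappa_j^-(t)}{2\gamma\eta^2\Delta_j}\right].$$
For fixed $\theta$ and $t=\eta\theta$, as $\eta\to0$ we have $\kappa_j^-(t)\to1$, and the fraction tends to $\theta-\bar\theta_j$. So the bracket tends to $u_j+\theta v_j$. The $2s$ linear equations $h(\mathbf a_i,\eta\theta_i^\pm)=\pm1$ in the unknowns $(\mathbf u,\mathbf v)$ therefore converge, coefficient by coefficient, to
$$(\Gamma\mathbf u)_i+\theta_i^\pm(\Gamma\mathbf v)_i=\pm1.$$
These limiting equations force $(\Gamma\mathbf v)_i=G_i$ and $(\Gamma\mathbf u)_i=F(\mathbf a_i)$. Their unique solution is $\mathbf v=\mathbf 1$, $\mathbf u=\mathbf c$. Hence the original system is nonsingular for small $\eta$, and its solution tends to $(\mathbf u,\mathbf v)=(\mathbf c,\mathbf 1)$.

In this solution, the coefficient of each positive point tends to $+\infty$, and that of each negative point tends to $-\infty$. So (2) holds for small $\eta$, and $h=h_S$. Taking $\theta=0$ shows that $h(\mathbf x,0)\to F(\mathbf x)$. Since $\mathcal X$ is finite, a small enough $\eta$ gives the claim. ∎
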